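\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lm}{\lambda^{\max}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bs}{\bar\sigma}

\title{\LARGE\bf The Cost of Never Exceeding a Price Cap\\ in Noisy Energy Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
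This paper studies how much the agents' utility functions must be modified to keep a market price below a cap at all times, with probability one, when generation fluctuates. Time is continuous, the noise is Gaussian, and the modifications may be unbounded but must have finite mean square. For stable linear market dynamics satisfying two rank conditions, we give a necessary and sufficient algebraic test for enforcing such caps. We then treat the primal-dual market of Shomalzadeh and Monshizadeh, with $N$ linear-quadratic agents whose parameters lie in fixed ranges, a binding cap, and independent white noise of intensity $\sigma\le1$. The least effort exceeds that of the optimal Socially acceptable Competitive Equilibrium (SCE) by an amount of order $\min\{\sigma^{16/11}N^{9/11},\sigma^{4/3}N^{2/3}\}$. For large markets we find the exact leading constant, the lowest eigenvalue of a planar Schr\"odinger operator. Decentralized controllers that observe only the price and broadcast two signals attain both the order and the constant.
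\end{abstract}

\section{Introduction}
Price spikes are a central concern in electricity markets supplied by renewable sources. A Competitive Equilibrium (CE) allocates energy efficiently, but nothing prevents its price from being unaffordable. Proposed remedies penalize price fluctuations \cite{wei}, constrain the dual variables of the dispatch problem \cite{baker}, or restrict the utility functions that agents may use \cite{chen,salehi}. These methods act on equilibrium prices.

Shomalzadeh and Monshizadeh \cite{sm} regard the price adjustment process itself as a plant, whose input modifies the agents' utility functions. They define the optimal Socially acceptable Competitive Equilibrium (SCE) through the smallest modification that brings the price down to a cap, and they design a decentralized controller to reach it. Their guarantee is asymptotic and assumes constant generation. When the cap binds, the optimal SCE lies exactly on it and leaves no room for fluctuations. If its modification is applied under noisy generation, the price is above the cap half of the time in the long run. It is therefore natural to ask whether spikes can be excluded altogether, and at what cost.

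This is a stochastic control problem with an almost-sure state constraint. Such problems are well understood when the input acts in the same directions as the noise \cite{fleming,ll}. A close example is the least-energy pursuit of a Brownian path within a strip \cite{lifshits}. In the market of \cite{sm}, however, the input reaches the price through four integrations and the noise through only three. Funnel control handles high relative degree under bounded disturbances \cite{funnel}. Barrier functions have been developed for diffusions \cite{clark}, although some of their almost-sure guarantees were later shown to fail \cite{so}. We know of no earlier result that decides feasibility with finite effort, or determines the least effort, when the noise reaches the constraint before the input does.

In this paper, we prove two theorems. Both concern continuous-time linear dynamics that start below the cap, with inputs of finite mean square and no amplitude limit. Theorem~\ref{th:gen} allows any stable dynamics and any number of prices, provided the static gain has full row rank and the noise is nondegenerate. It shows that relative degree is never an obstacle. The caps can be enforced if and only if the transfer matrix has no positive real zero with a nonnegative output direction. For minimum-phase dynamics with a vector relative degree, it also gives the exact exponent of the cost as the noise vanishes. Theorem~\ref{th:market} treats the market of \cite{sm}. It determines the cost up to constants, uniformly in the population size and the noise level, and gives its exact asymptotics in large markets. Its lower bounds hold for all causal controllers with full information. Its upper bounds are attained by decentralized ones.

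The main tool is a causal approximation of a rough random path by a smooth one, with a \emph{deterministic} error bound. It borrows scale-by-scale thresholding from wavelet estimation \cite{dj}. The test on zeros is a stochastic counterpart of conditions for constrained controllability \cite{brammer,hc}, and the role of minimum phase is familiar from cheap control \cite{ks}. The exact constant comes from the logarithmic transformation of \cite{fleming}, with a scaling like that in \cite{fs}.

Section~\ref{sec:psf} sets up the problem, and Section~\ref{sec:mr} contains the theorems and the controllers. Section~\ref{sec:cs} evaluates the results on the data of \cite{sm}, and Section~\ref{sec:con} concludes. Lemmas and propositions are proved in the Appendix.

\noindent\textit{Notation:}
We write $\one$ for the vector of ones, $\ii$ for the imaginary unit, $D$ for $d/dt$, and $\nabla^2$ for the Laplacian on $\mathbb C=\R^2$. Vector inequalities are entrywise. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_m$ is the $L^m$ norm of a random variable. For a process $F$,
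\[
\av{F}:=\limsup_{T\to\infty}\frac1T\int_0^T\E F(t)\,dt .
\]
We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$.

\section{Problem Statement and Formulation}\label{sec:psf}
\subsection{Market model}
As in \cite{sm}, agent $i\in\{1,\dots,N\}$ consumes $x_i$ and has utility $-\frac12q_ix_i^2-(c_{0i}+u_i)x_i$, where $q_i>0$ and $u_i$ is the control input. We let its generation during $dt$ be $a_i\,dt+\sigma\,dW_i$, with independent standard Brownian motions $W_i$ and $\sigma>0$. With $Q=\diag(q_i)$, the primal-dual dynamics of \cite{sm} become
\begin{equation}\label{eq:market}
\begin{aligned}
dx&=(-Qx-c_0-\rho-u)\,dt,\\
d\rho&=(x-a-\epsilon)\,dt-\sigma\,dW,\\
d\epsilon&=(\rho-\one\lambda)\,dt,\\
d\lambda&=\one^\top\epsilon\,dt .
\end{aligned}
\end{equation}
The agents update $x$ and the local prices $\rho$. The operator updates $\epsilon$ and the market price $\lambda$.

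Put $S_j:=\sum_iq_i^{-j}$. The CE price for $u=0$ is $\lambda^0=-\sum_i(a_i+c_{0i}/q_i)/S_1$, and a constant input lowers it by $\one^\top Q^{-1}u/S_1$. We assume that the cap binds, that is, $\delta:=\lambda^0-\lm>0$. The optimal SCE minimizes $\frac12\|u\|^2$ subject to the cap. Its input and the multiplier of the cap are
\begin{equation}\label{eq:static}
u^*=\frac{\kappa}{S_1}Q^{-1}\one,\qquad \kappa=\frac{\delta S_1^2}{S_2}.
\end{equation}

\subsection{General linear dynamics}
Let $z$ be the deviation of the state from the optimal SCE, and set $v:=u-u^*$ and $y:=\lambda-\lm$. From now on, $x,\rho,\epsilon$ also denote deviations. Then \eqref{eq:market} has the form
\begin{equation}\label{eq:gen}
dz=(Az+Bv)\,dt+\sigma G\,dW,\qquad y=Cz .
\end{equation}
We also study \eqref{eq:gen} in general, with $k$ prices $y\in\R^k$. This allows other linear adjustment rules, nodal prices, and correlated or colored noise. Define
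\[
P(s):=C(sI-A)^{-1}B,\quad H(s):=C(sI-A)^{-1}G .
\]

\begin{assumption}\label{as}
(i) $A$ is Hurwitz and $P(0)$ has full row rank.
(ii) No row of $H$ is identically zero, and $[P(s)\ H(s)]$ has full row rank for $\re s>0$.
(iii) The initial state is deterministic, with $y(0)<0$.
(iv) $u^*=-P(0)^\top\kappa$ for some $\kappa>0$ in $\R^k$.
\end{assumption}

Condition (iv) says that every cap binds in the static problem with a positive multiplier. The market \eqref{eq:market}, started from a deterministic state with $\lambda(0)<\lm$, satisfies Assumption~\ref{as} by \eqref{eq:static} and Lemmas~\ref{lem:basic} and~\ref{lem:shift} below.

\subsection{A cap that holds at all times}
\begin{definition}[Safe control]
A control $u$ is \emph{safe} if it is progressively measurable for a filtration in which $W$ is a Brownian motion, $\av{\|u\|^2}<\infty$, and
\[
\mathbb P\big(y(t)\le0\text{ for all }t\ge0\big)=1 .
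\]
Its \emph{excess effort} is $\Ex(u):=\frac12\av{\|u\|^2}-\frac12\|u^*\|^2$. The infimum of $\Ex$ over all safe controls is denoted by $\Delta$.
\end{definition}

We call the solution with $v=0$ the \emph{free market}, and we denote its price deviation by $Y$. In statements about \eqref{eq:market}, constants may depend on fixed ranges $q_i\in[q_-,q_+]$ and $\delta\in[\delta_-,\delta_+]$, with $q_-,\delta_->0$, but not on $N$ or $\sigma$. Thus $\kappa\asymp N$. We set
\[
\bs:=\sigma/\sqrt N,\qquad \Omega:=\sqrt{N+1},\qquad \Lambda:=\sigma N^{5/4}.
\]

\begin{lemma}\label{lem:basic}
(a) Under Assumption~\ref{as}, every safe control satisfies
\begin{equation}\label{eq:id}
\Ex(u)=\Big\langle\sum\nolimits_j\kappa_j|y_j|+\tfrac12\|v\|^2\Big\rangle .
\end{equation}
(b) For \eqref{eq:market}, $A$ is Hurwitz, and $Y(t)$ converges in law to a centered Gaussian whose variance is of order $\sigma^2N$ and at least $\sigma^2N/(2q_+)$. In the free market, any average $N^{-1}\sum_i(b_ix_i+b_i'\rho_i)$ with bounded coefficients has $L^m$ norm $O(\bs)$ for large $t$.
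\end{lemma}

By (b), the static input $u^*$ does not prevent spikes, and they grow with the population. By (a), a safe control must balance a margin below the cap against corrective action.

\begin{problem}\label{pr}
Decide when a safe control exists, determine $\Delta$, and attain it in \eqref{eq:market} by a decentralized controller.
\end{problem}

\section{Main Results}\label{sec:mr}
By linearity, $y=Y+Z$, where $Z$ is the response to $v$ from rest. The difficulty is that $Z$ is smoother than $Y$ and cannot anticipate it. We first show how to overcome this.

\subsection{Following a rough path with a smooth one}
\begin{lemma}\label{lem:track}
Let $h,\tau>0$. Let $p$ be a real monic polynomial of degree $d\ge1$ with $p(0)=0$ and all roots of modulus at most $1/\tau$. There is a causal map $Y\mapsto\tilde Y$, depending only on $(p,\tau,h)$, with the following property.

Let $Y$ be any real adapted process on $[t_0,\infty)$ with $C^{d-1}$ paths. Suppose that $p(D)Y=D\Xi$ as distributions, where $\Xi$ is continuous and, for all $m<\infty$ and $|t-t'|\le\tau$,
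\begin{equation}\label{eq:holder}
\|\Xi(t)-\Xi(t')\|_m\le c_mh\tau^{1/2-d}|t-t'|^{1/2}.
\end{equation}
Then, almost surely, $\tilde Y$ is $C^\infty$ on $[t_0+\tau,\infty)$ and
\begin{equation}\label{eq:band}
|Y(t)-\tilde Y(t)|\le h\quad\text{for all }t\ge t_0+\tau .
\end{equation}
Moreover, at each such $t$,
\begin{equation}\label{eq:der}
\begin{aligned}
\|D^l(Y-\tilde Y)\|_m&\lesssim h\tau^{-l}&&(0\le l<d),\\
\|D^lp(D)\tilde Y\|_m&\lesssim h\tau^{-d-l}&&(l\ge0),
\end{aligned}
\end{equation}
with constants depending only on $d,l,m$ and finitely many of the constants in \eqref{eq:holder}.
\end{lemma}

Each time we use this lemma, we apply it twice to the same map. An application from the initial time gives smoothness, \eqref{eq:band} and finite moments. An application with $t_0$ large gives \eqref{eq:der} with constants that do not depend on the initial state. The next lemma takes care of the start.

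\begin{lemma}\label{lem:start}
Under Assumption~\ref{as}, there is a smooth $\R^k$-valued process $M$, computed causally from $Y$, such that $M=0$ for $t\le0$ and, almost surely, $M\ge\max\{Y,0\}$ for all $t\ge0$. The process and each of its derivatives are bounded in $L^2$, uniformly in $t$. For small $\sigma$ and large $t$, these norms are $O(\sigma)$.
\end{lemma}

Suppose that $Z^\infty$ satisfies $Y+Z^\infty\le0$ on $[1,\infty)$. Fix a smooth $\theta$ with values in $[0,1]$, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Then
\begin{equation}\label{eq:blend}
Z:=-(1-\theta)M+\theta Z^\infty
\end{equation}
starts from rest, satisfies $Y+Z\le0$ for all $t\ge0$, and equals $Z^\infty$ for $t\ge2$.

The following bound expresses that recent noise must be either absorbed by the margin or cancelled by the input.

\begin{lemma}\label{lem:low}
Under Assumption~\ref{as}, let $C_j$ be the $j$th row of $C$. Let $\mathsf p_j(\tau)$ and $\mathsf h_j(\tau)$ be the $L^2(0,\tau)$ norms of $C_je^{At}B$ and $C_je^{At}G$. For every safe control and every $\tau>0$,
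\begin{equation}\label{eq:low}
\Ex(u)/\kappa_j+\mathsf p_j(\tau)\sqrt{2\tau\Ex(u)}\ \ge\ \tfrac12\sigma\,\mathsf h_j(\tau).
\end{equation}
\end{lemma}

\subsection{When the caps can be enforced}
Let $r_j$ and $d_j$ be the relative degrees of the $j$th rows of $P$ and $H$. As usual, $P$ has a \emph{vector relative degree} if $\lim_{s\to\infty}\diag(s^{r_j})P(s)$ has full row rank.

\begin{theorem}\label{th:gen}
Let \eqref{eq:gen} satisfy Assumption~\ref{as}.

(a) A safe control exists if and only if there is no pair
\begin{equation}\label{eq:zero}
s>0,\quad \xi\in\R^k_+\setminus\{0\},\quad\text{with}\quad\xi^\top P(s)=0 .
\end{equation}

(b) If a safe control exists, then $\Delta=O(\sigma)$ as $\sigma\to0$. If in addition $P$ loses rank at some $s$ with $\re s>0$, then $\Delta\asymp\sigma$.

(c) If $P$ has full row rank on $\re s\ge0$ and a vector relative degree, then $\Delta\asymp\sigma^{\min_j\nu_j}$ as $\sigma\to0$, where
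\[
\nu_j=\begin{cases}\dfrac{4r_j}{4r_j-2d_j+1},&d_j\le r_j,\\[2mm] 2,&d_j>r_j.\end{cases}
\]
The constants depend on $(A,B,C,G,\kappa)$.
\end{theorem}

\begin{proof}
\emph{Necessity in (a) and the lower bound in (b).}
Let $\re s>0$ and $\xi^\top P(s)=0$ with $\xi\in\mathbb C^k\setminus\{0\}$. For a safe control, the Laplace transforms of $v$ and $z$ converge in $L^1$. The input drops out of the transformed equation, leaving
\begin{multline*}
\int_0^\infty e^{-st'}\xi^\top y(t+t')\,dt'=\xi^\top C(sI-A)^{-1}z(t)\\
+\sigma\xi^\top H(s)\int_0^\infty e^{-st'}dW(t+t').
\end{multline*}
By Assumption~\ref{as}(ii), the last term is a nonzero centered Gaussian. It is independent of $z(t)$. Under \eqref{eq:zero}, the left side at $t=0$ is therefore positive with positive probability, which contradicts safety. For general $s$ and $\xi$, the left side has expected modulus $\gtrsim\sigma$. Averaging over $t$ gives $\av{\|y\|}\gtrsim\sigma$, so $\Delta\gtrsim\sigma$ by \eqref{eq:id}.

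\emph{Sufficiency in (a) and the upper bound in (b).}
Write $P=U[\diag(n_j)\ \ 0]V/\chi$ in Smith form, where $\chi(s)=\det(sI-A)$ and $U,V$ are real unimodular polynomial matrices. No $n_j$ is zero, because $P(0)$ has full row rank. Factor $n_j=n_j^+n_j^-$, where $n_j^+$ collects the roots with $\re s\ge0$. Put
\[
\Pi:=U\diag(n_j^+),\qquad R_0:=\chi V^{-1}\begin{bmatrix}\diag(1/n_j^-)\\0\end{bmatrix}.
\]
Then $PR_0=\Pi$, and $R_0$ has no poles in $\re s\ge0$.

Let $\mathcal F$ be the finite-dimensional space of real solutions of $\Pi(-D)^\top f=0$. We claim that the closed pointed cone
\[
\mathcal K:=\{f\in\mathcal F: f\ge0\text{ on }[0,\infty)\}
\]
is $\{0\}$. For large $b$, the resolvent $(b-D)^{-1}f=\int_0^\infty e^{-bt}f(\cdot+t)\,dt$ maps $\mathcal K\setminus\{0\}$ into itself. If this set were nonempty, Brouwer's theorem on a compact base of $\mathcal K$ would give an eigenvector of $D$ in it. This eigenvector is $\xi e^{-st}$ with $s$ real, $\xi\ge0$ and $\xi^\top\Pi(s)=0$. Hence $s\ge0$ and $\xi^\top P(s)=0$. The case $s=0$ is excluded by Assumption~\ref{as}(i), and $s>0$ is excluded by hypothesis. The claim follows.

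Consider the functionals $f\mapsto\int\mu^\top f$, where $\mu\ge0$ is smooth with compact support in $(0,\infty)$. They form a convex cone whose dual cone is $\mathcal K=\{0\}$, so they fill the dual space of $\mathcal F$. We can therefore choose a $k\times k$ kernel $\mu\ge0$ of this kind such that each column of $I\delta_0+\mu$ annihilates $\mathcal F$. Here $\delta_0$ is the Dirac mass at $0$.

It follows that the causal solution $K$ of $\Pi(D)K=I\delta_0+\mu$ has compact support. Indeed, applying $U(D)^{-1}$ reduces this to scalar equations. Beyond the support of the right side, each scalar solution is the pairing of that right side with a solution of $n_j^+(-D)f=0$, and this pairing is zero.

Now take $v:=-R_0(D)(K*M)$, with $M$ from Lemma~\ref{lem:start}. This control is causal, and
\[
y=Y-M-\mu*M\le0 .
\]
It is obtained from finitely many derivatives of $M$ by stable filters, so it is safe. For small $\sigma$ and large $t$, both $v$ and $y$ are $O(\sigma)$ in $L^2$. By \eqref{eq:id}, $\Delta=O(\sigma)$.

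\emph{Part (c).}
The matrix $\diag((s+1)^{r_j})P(s)$ is stable and proper, and has full row rank on $\re s\ge0$ and at infinity. Such a matrix has a stable proper right inverse \cite{vid}. Thus every smooth $Z$ starting from rest is the response to a causal input with
\[
\av{\|v\|^2}\lesssim\sum\nolimits_j\sum\nolimits_{l\le r_j}\av{(D^lZ_j)^2}.
\]
Let $h_j:=\sigma^{\nu_j}$, and define $\tau_j\le1$ by $h_j=\sigma\tau_j^{d_j-1/2}$. When $d_j\le r_j$, this gives $h_j=\tau_j^{2r_j}$. Lemma~\ref{lem:track} applies to $Y_j$ with $p(s)=s^{d_j}$ and $\Xi=C_jA^{d_j-1}z$, where $z$ is the free state. Use \eqref{eq:blend} with $Z_j^\infty=-\tilde Y_j-h_j$. Then $-2h_j\le y_j\le0$ for $t\ge2$. By \eqref{eq:der}, for large $t$, the norm $\|D^lZ_j\|_2$ is $O(\sigma)$ when $l<d_j$, and is $O(h_j\tau_j^{-r_j})=O(\sqrt{h_j})$ when $d_j\le l\le r_j$. Since $\sigma^2\le h_j$, we get $\Delta\lesssim\max_jh_j$.

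For small $\tau$, we have $\mathsf p_j(\tau)\asymp\tau^{r_j-1/2}$ and $\mathsf h_j(\tau)\asymp\tau^{d_j-1/2}$. If $d_j\le r_j$, then \eqref{eq:low} at $\tau_j$ reads $\Ex+\sqrt{h_j\Ex}\gtrsim h_j$. If $d_j>r_j$, then \eqref{eq:low} at $\tau=1$ reads $\Ex+\sqrt\Ex\gtrsim\sigma$. In both cases $\Ex\gtrsim h_j$.
\end{proof}

\subsection{Controller design}
We return to \eqref{eq:market}. Its structure lets the operator move the price along any smooth path without knowing the individual utility functions.

\begin{lemma}\label{lem:shift}
Let $Z$ be $C^4$, with $D^lZ(0)=0$ for $l\le3$. Put
\begin{subequations}\label{eq:broadcast}
\begin{gather}
\beta:=\frac{D^3Z+\Omega^2DZ}{N},\quad \alpha:=D\beta+Z+\frac{D^2Z}{N},\label{eq:ab}\\
u_i:=u_i^*-\alpha-q_i\beta .\label{eq:ui}
\end{gather}
\end{subequations}
Then the price deviation in \eqref{eq:market} is $y=Y+Z$.
\end{lemma}

The operator can thus recover the free price as $Y=\lambda-\lm-Z$, as in internal model control \cite{imc}. We call \eqref{eq:broadcast} a \emph{broadcast control} if $Z$ is computed causally from $Y$. The operator announces $\alpha$ and $\beta$, and agent $i$ applies \eqref{eq:ui} using its own $q_i$. Apart from $N$ and $\sigma$, the design needs only three sums, collected once: $S_1$, $S_2$ and $\sum_i(a_i+c_{0i}/q_i)$. Let $\Delta_b\ge\Delta$ be the infimum of $\Ex$ over safe broadcast controls. We give two designs, each started by \eqref{eq:blend}.

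\emph{Design 1 (small noise).} Apply Lemma~\ref{lem:track} to $Y$ with $p(s)=s^3+\Omega^2s$ and
\[
\tau=\min\{(\sigma N^{-3/2})^{2/11},\Omega^{-1}\},\qquad h=\sigma\sqrt N\,\tau^{5/2}.
\]
Set $Z^\infty:=-\tilde Y-h$.

\begin{proposition}\label{pro:small}
Fix $\Lambda_0$, and let $\Lambda\le\Lambda_0$. Then Design~1 is safe, and
$\Delta\asymp\Delta_b\asymp\sigma^{16/11}N^{9/11}$,
with constants that also depend on $\Lambda_0$.
\end{proposition}

In a large market, the free price is dominated by an oscillation of frequency close to $\Omega$. The second design damps this oscillation and holds its envelope just below the cap. Define
\begin{equation}\label{eq:E0}
E_0:=\inf_{0\ne\psi\in C_c^\infty(\R^2)}\frac{\int(|\nabla\psi|^2+|X|\psi^2)\,dX}{\int\psi^2\,dX},
\end{equation}
the lowest eigenvalue of $-\nabla^2+|X|$ on the plane. A Gaussian trial function gives $E_0\le3(\pi/16)^{1/3}<1.75$.

\emph{Design 2 (large market).} Fix a smooth radial $f:\mathbb C\to\R$ that equals $|X|^2/2$ plus a constant outside a disc. Set
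\begin{gather*}
\eta:=\frac{(\sigma^2\kappa/2)^{2/3}}{N},\quad L:=\frac{N\eta}{\kappa},\quad \tau:=\eta^{1/4},\\
h:=\bs\sqrt\tau,\quad\gamma:=\frac{\sqrt{\eta\tau}}{\bs},\quad b:=\frac{N}{\ii\Omega(\gamma+\ii\Omega)^2}.
\end{gather*}
Let $\partial_b$ be the derivative in the direction $b/|b|$. With $R_1$ and $Z_1$ starting from rest, the operator runs
\begin{equation}\label{eq:design2}
\begin{gathered}
R=R_1-\Omega^{-2}D^2Y-\ii\Omega^{-1}DY,\\
w=-2\sqrt\eta\,(\partial_bf)(R/L),\qquad DR_1=\ii\Omega R_1+bw,\\
(D+\gamma)^2(D^2+\Omega^2)Z_1=Nw .
\end{gathered}
\end{equation}
It applies Lemma~\ref{lem:track}, with $p(s)=s$, to the envelope
\[
Y_+:=Y+Z_1-\re R+|R|,
\]
and sets $Z^\infty:=Z_1-\tilde Y_+-h$.

\begin{proposition}\label{pro:up}
Let $\sigma\le1$, and let $E_f$ be the quotient in \eqref{eq:E0} for $\psi=e^{-f}$. For large $\Lambda$, Design~2 is safe, and $\Ex(u)\le(E_f+o(1))N\eta$ as $\Lambda\to\infty$.
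\end{proposition}

\begin{proposition}\label{pro:down}
If $\sigma\le1$, then $\Delta\ge(E_0-o(1))N\eta$ as $\Lambda\to\infty$.
\end{proposition}

These results answer Problem~\ref{pr} for the market.

\begin{theorem}\label{th:market}
Consider all markets \eqref{eq:market} with $N\ge1$, $0<\sigma\le1$, $q_i\in[q_-,q_+]$, $\delta\in[\delta_-,\delta_+]$, and a deterministic initial state with $\lambda(0)<\lm$. Uniformly over these markets,
\begin{equation}\label{eq:order}
\Delta\asymp\Delta_b\asymp\min\big\{\sigma^{16/11}N^{9/11},\ \sigma^{4/3}N^{2/3}\big\}.
\end{equation}
As $\sigma N^{5/4}\to\infty$, and in particular as $N\to\infty$ with $\sigma$ fixed, both $\Delta$ and $\Delta_b$ equal
\begin{equation}\label{eq:sharp}
(E_0+o(1))\,(\sigma^2\kappa/2)^{2/3}.
\end{equation}
\end{theorem}

\begin{proof}
The lowest eigenfunction of $-\nabla^2+|X|$ is unique up to scale \cite{rs}, and hence radial. So the infimum in \eqref{eq:E0} is approached by radial functions $\psi\in C_c^\infty$. Given such a $\psi$ and $\varepsilon>0$, define $f$ by $e^{-2f}=\psi^2+\varepsilon e^{-|X|^2}$. This $f$ is allowed in Design~2, and
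\[
|\nabla e^{-f}|^2\le|\nabla\psi|^2+\varepsilon|\nabla e^{-|X|^2/2}|^2 .
\]
Hence $\inf_fE_f=E_0$, and Propositions~\ref{pro:up} and~\ref{pro:down} give \eqref{eq:sharp}.

The ratio of the first term in \eqref{eq:order} to the second is $\Lambda^{4/33}$. Since $\kappa\asymp N$, formula \eqref{eq:sharp} implies \eqref{eq:order} for $\Lambda$ above some $\Lambda_0\ge1$. Proposition~\ref{pro:small} gives \eqref{eq:order} for $\Lambda\le\Lambda_0$.
\end{proof}

\begin{remark}
The static effort is $\frac12\|u^*\|^2=\kappa\delta/2\asymp N$. For fixed $\sigma$, excluding every spike therefore raises the effort by a fraction of order $N^{-1/3}$. By \eqref{eq:id}, the price then stays within $O(N^{-1/3})$ of the cap on average. Under $u^*$ alone, it fluctuates by order $\sqrt N$.
\end{remark}

\begin{remark}
We obtain $u^*$ from \eqref{eq:static} and do not use the convergence theorem of \cite{sm}, which has exceptional cases. For $N=2$ and $q_1=q_2=\sqrt2$, its closed loop has the periodic deviation $x=(1,-1)^\top\cos\sqrt2t$, $\rho=-\dot x$, $\epsilon=-x$, $u=-\sqrt2x$, $\pi=\dot x$, in the notation of \cite{sm}, with all other deviations zero.
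\end{remark}

\section{Case study}\label{sec:cs}
We evaluate the formulas on the four agents of \cite{sm}; no simulation is involved. The data are $q=(1,1.5,10,20)$, $c_0=-(50,60,40,20)$, $a=(48,30,1.5,0.5)$ and $\lm=4$. Replicating them $N/4$ times gives $\delta\approx4.26$, $\kappa\approx2.41N$, and a static effort of about $5.13N$.

Take $\sigma=1$ and $N=1000$. Under $u^*$, Lemma~\ref{lem:basic} shows that the long-run standard deviation of the price is at least $5$, which exceeds the cap itself. The leading term of \eqref{eq:sharp}, the cost of removing all violations, is less than $2N^{2/3}$. This is below $4\%$ of the static effort.

Theorem~\ref{th:gen} also covers the reduced dynamics mentioned in \cite{sm}, in which $\rho$ and $\epsilon$ are removed and the price integrates the total imbalance. There the input $v_i=-Z-(D^2Z+q_iDZ)/N$ produces the response $Z$, so $P$ again has no zeros in $\re s\ge0$. Replacing white noise by Ornstein--Uhlenbeck generation raises $d$ by one. Table~\ref{tab} lists the resulting exponents.

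\begin{table}[h]
\caption{Excess effort for fixed $N$ as $\sigma\to0$}\label{tab}
\centering
\begin{tabular}{@{}llcc@{}}
\toprule
dynamics & generation noise & $(r,d)$ & order of $\Delta$\\ \midrule
\eqref{eq:market} & white & $(4,3)$ & $\sigma^{16/11}$\\
\eqref{eq:market} & Ornstein--Uhlenbeck & $(4,4)$ & $\sigma^{16/9}$\\
reduced & white & $(2,1)$ & $\sigma^{8/7}$\\
reduced & Ornstein--Uhlenbeck & $(2,2)$ & $\sigma^{8/5}$\\ \bottomrule
\end{tabular}
\end{table}

In contrast, consider a market with one input and one price in which a sustained input first raises the price and eventually lowers it. Then $P(0)<0$, while $P(s)>0$ for large real $s$. So \eqref{eq:zero} has a solution, and under Assumption~\ref{as} no safe control exists, however small the noise.

\section{Conclusions}\label{sec:con}
For stable linear market dynamics satisfying Assumption~\ref{as}, we have characterized when utility modification can hold prices below their caps at all times. For the market of \cite{sm}, we have determined the least effort up to constants, found its exact large-market asymptotics, and shown that broadcast controls attain both.

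The results rely on continuous observation of the price, inputs without an amplitude limit, and agents who follow the protocol. We have not determined the leading constant for small noise. Nor have we found the exponent for dynamics outside cases (b) and (c) of Theorem~\ref{th:gen}. These questions and nonquadratic utilities remain for future work.

\section*{APPENDIX: Proof of Lemmas and Propositions}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) We have $\frac12\|u\|^2-\frac12\|u^*\|^2=-\kappa^\top P(0)v+\frac12\|v\|^2$. Integrating \eqref{eq:gen} gives
\[
\int_0^T\E y\,dt=P(0)\int_0^T\E v\,dt+CA^{-1}(\E z(T)-z(0)).
\]
Stability and the Cauchy--Schwarz inequality give $\E z(T)=O(\sqrt T)$. Divide by $T$ and use $y\le0$.

(b) Since $A+A^\top=-2\diag(Q,0,0,0)$, all eigenvalues have nonpositive real part. An eigenvector for an imaginary eigenvalue has $x=0$. The equations then force its $\rho$, $\epsilon$ and price components to vanish in turn. So $A$ is Hurwitz.

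For a row vector $c$, let $\vartheta(t):=e^{A^\top t}c^\top$, with blocks $\vartheta_x,\vartheta_\rho,\dots$. In the free market, $cz(t)$ is Gaussian. Its mean tends to $0$, and its variance increases to $\sigma^2\int_0^\infty\|\vartheta_\rho\|^2$. We have $\vartheta_\rho=\dot\vartheta_x+Q\vartheta_x$, and the energy identities for $\vartheta$ and $\dot\vartheta$ read
\[
2\!\int_0^\infty\!\vartheta_x^\top Q\vartheta_x=\|c\|^2,\quad 2\!\int_0^\infty\!\dot\vartheta_x^\top Q\dot\vartheta_x=\|cA\|^2 .
\]
The variance is therefore $\lesssim\sigma^2(\|c\|^2+\|cA\|^2)$. For the stated averages, both squared norms are $O(1/N)$. For $c=C$, we have $\|c\|=1$, $\|cA\|^2=N$ and $\vartheta_x(0)=0$. The cross term in $\int\|\dot\vartheta_x+Q\vartheta_x\|^2$ then vanishes, so this integral is at least $N/(2q_+)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
\emph{Kernels.} For each $\ell\in(0,\tau]$ there is $\varphi_\ell\in C_c^\infty(0,\ell)$ with $\int|D^l\varphi_\ell|\lesssim\ell^{-l}$ for all $l$, such that $\varphi_\ell*f=f$ whenever $p(D)f=0$. To see this, note that the functions $t'\mapsto f(t-\ell t')$ on $[0,1]$ solve a monic equation of order $d$ with roots in the unit disc. These equations form a compact family. The Gram matrices of their standard fundamental systems, weighted by a fixed bump function, are thus uniformly invertible. So evaluation at $t'=0$ is represented by the bump function times a solution with bounded coefficients. Rescaling gives $\varphi_\ell$. Since $p(0)=0$, we have $\int\varphi_\ell=1$.

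\emph{Decomposition.} On $[t-\ell,t]$, write $Y=f+J$, where $p(D)f=0$ and
\[
J(t')=\int_{t-\ell}^{t'}g(t'-t'')\,d\Xi(t'').
\]
Here $g$ is the impulse response of $1/p$, and $|D^lg|\lesssim\ell^{d-1-l}$ on $(0,\ell]$ for $l\le d$. Integration by parts and \eqref{eq:holder} give
\begin{equation}\label{eq:J}
\|D^lJ(t')\|_m\lesssim h(\ell/\tau)^{d-1/2}\ell^{-l}\qquad(l<d).
\end{equation}
For $j\ge0$, put $Y^j:=\varphi_{\tau2^{-j}}*Y$ and $V_j:=Y^{j+1}-Y^j$. By continuity, $Y=Y^0+\sum_jV_j$ at every time. The kernel of $V_j$ and its derivatives annihilate $f$, so
\begin{equation}\label{eq:V}
\|D^lV_j(t)\|_m\lesssim h2^{-j/2}(2^j/\tau)^l\qquad(l\ge0).
\end{equation}

\emph{Thresholding.} Fix a smooth $\Psi$ with $\Psi(s)=0$ for $|s|\le\frac12$, $\Psi(s)=s$ for $|s|\ge1$, and $\Psi(s)$ between $0$ and $s$. Let $h_j:=(1-2^{-1/4})2^{-j/4}h$, so that $\sum_jh_j=h$. Define
\[
\tilde Y:=Y^0+\sum\nolimits_{j\ge0}T_j,\qquad T_j:=h_j\Psi(V_j/h_j).
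\]
Since $|V_j-T_j|\le h_j$, the series converges and \eqref{eq:band} holds.

The term $T_j$ and all its derivatives vanish at $t$ unless $|V_j(t)|>h_j/2$. By \eqref{eq:V} and Markov's inequality, this event has probability $\lesssim2^{-jm'/4}$ for every $m'$. The chain rule, H\"older's inequality and \eqref{eq:V} give $\|D^lT_j\|_{2m}\lesssim h(2^j/\tau)^l$. With $m'=8m(l+1)$, the Cauchy--Schwarz inequality yields
\[
\|D^lT_j(t)\|_m\lesssim h\tau^{-l}2^{-j}.
\]
So $\sum_jT_j$ converges almost surely in every Sobolev space $H^l$ on bounded intervals. Its sum is smooth, and its $l$th derivative is $O(h\tau^{-l})$ in $L^m$.

Finally, take $\ell=\tau$. Then $D^l(Y-Y^0)=D^lJ-(D^l\varphi_\tau)*J$ for $l<d$, and $D^lp(D)Y^0=(D^lp(D)\varphi_\tau)*J$. The coefficient of $s^l$ in $p$ is $O(\tau^{l-d})$, so \eqref{eq:J} gives \eqref{eq:der}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
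Extend $Y$ by its initial value to $t<0$. Let $h:=\min\{\sigma,\min_j|Y_j(0)|/3\}$. Apply Lemma~\ref{lem:track} to each $Y_j$ with $p(s)=s$, $\tau=1$ and $t_0=-2$. Fix a smooth $\Theta$ that vanishes on $(-\infty,-2]$, is affine for large arguments, and satisfies $\Theta(s)\ge\max\{0,s+1\}$. Put $M_j:=h\Theta(\tilde Y_j/h)$. By \eqref{eq:band}, $M_j\ge\max\{Y_j,0\}$, and $M_j=0$ on $[-1,0]$. Extend it by zero. The moment bounds follow from \eqref{eq:der} and the chain rule. For small $\sigma$ we have $h=\sigma$, and $\|Y_j(t)\|_m\lesssim\sigma$ for large $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
By variation of constants, $y_j(t+\tau)$ is the sum of three terms: $C_je^{A\tau}z(t)$, a centered Gaussian independent of $z(t)$ with standard deviation $\sigma\mathsf h_j(\tau)$, and a control term. The sum of the first two has expected modulus at least $\sqrt{2/\pi}\,\sigma\mathsf h_j(\tau)$. Hence
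\[
\E|y_j(t+\tau)|+\mathsf p_j(\tau)\Big(\int_t^{t+\tau}\!\E\|v\|^2\Big)^{1/2}\ge\tfrac12\sigma\mathsf h_j(\tau).
\]
Average over $t$, and use Jensen's inequality and \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The functions $x_i=\beta$, $\rho_i=Z+D^2Z/N$, $\epsilon_i=DZ/N$ and $y=Z$ vanish at $t=0$. Substitution shows that they solve the noiseless deviation equations with $v_i=-\alpha-q_i\beta$.
\end{proof}

For the remaining proofs, let $\bar x,\bar\rho,\bar\epsilon,\bar v$ be averages over the agents. Put $W_0:=N^{-1/2}\sum_iW_i$ and $g:=N^{-1}\sum_i(q_ix_i+\rho_i)$. Under any control,
\begin{equation}\label{eq:agg}
\begin{gathered}
Dy=N\bar\epsilon,\quad D\bar\epsilon=\bar\rho-y,\quad D\bar x=-g-\bar v,\\
d\bar\rho=(\bar x-\bar\epsilon)\,dt-\bs\,dW_0 .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:small}]
Since $\sqrt N(\sigma N^{-3/2})^{2/11}=\Lambda^{2/11}$ is bounded, $\tau\asymp(\sigma N^{-3/2})^{2/11}$. Consequently,
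\begin{equation}\label{eq:bal}
Nh\asymp\sigma^2\tau^{-3}\asymp\sigma^{16/11}N^{9/11}.
\end{equation}

\emph{Upper bound.} In the free market, \eqref{eq:agg} gives $p(D)Y=D\Xi$ with $d\Xi=N\bar x\,dt-N\bs\,dW_0$. Lemma~\ref{lem:basic}(b) yields \eqref{eq:holder}. So the control is safe, and $|y|\le2h$ for $t\ge2$. For large $t$, \eqref{eq:der} gives
\[
\|\beta\|_2+\|D\beta\|_2\lesssim h\tau^{-4}/N=\bs\tau^{-3/2}.
\]
Also, $Y+D^2Y/N$ equals the free $\bar\rho$, and $N\tau^2\le1$. Therefore
\[
\|Z+D^2Z/N\|_2\lesssim\bs+h+h\tau^{-2}/N\lesssim\bs .
\]
It follows that $\av{\|v\|^2}\lesssim\sigma^2\tau^{-3}$. Now use \eqref{eq:id} and \eqref{eq:bal}.

\emph{Lower bound.} Direct computation gives $CA^lB=0$ for $l\le2$, $CG=CAG=0$, and $\|CA^2G\|=\sqrt N$. In operator norm, $\|A\|\lesssim\Omega$ and $\|AG\|+\|A^2B\|\lesssim1$. Expanding the exponential, we find a constant $c\in(0,1)$ such that, for $t\le c/\Omega$,
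\[
\|Ce^{At}G\|\ge\tfrac14\sqrt N\,t^2,\qquad\|Ce^{At}B\|\lesssim\sqrt N\,t^3 .
\]
Inequality \eqref{eq:low} at $c\tau$ becomes $\Ex/N+\tau^4\sqrt{N\Ex}\gtrsim h$. Thus $\Ex\gtrsim\min\{Nh,\sigma^2\tau^{-3}\}$, and \eqref{eq:bal} finishes the proof.
\end{proof}

\noindent\textit{Preparation for Propositions~\ref{pro:up} and~\ref{pro:down}:}
All limits below are taken as $\Lambda\to\infty$. Since $\sigma\le1$, also $N\to\infty$. We have
\begin{equation}\label{eq:scales}
\eta\asymp\Lambda^{4/3}N^{-2},\quad L\asymp\eta,\quad\bs=\Lambda N^{-7/4}.
\end{equation}
Both $\eta$ and $\bs/\sqrt\eta$ are $O(N^{-1/3})$. The time unit $T_0:=\sigma^2/\eta$ satisfies
\begin{equation}\label{eq:T0}
\frac{\bs\sqrt{T_0}}{L}=2,\quad\frac{T_0}{L}=2\sqrt{\frac N\eta},\quad\omega:=\Omega T_0\asymp\Lambda^{2/3}.
\end{equation}
Let $n:=N/\Omega^2$, and split the price into a slow and a fast part:
\[
S:=\frac{y+N\bar\rho}{\Omega^2},\quad\zeta_0:=y-S-\frac{\ii N\bar\epsilon}{\Omega},\quad\zeta_1:=\zeta_0+\frac{\ii n\bar x}{\Omega}.
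\]
Then $y=S+\re\zeta_1$ and $\zeta_0=-\Omega^{-2}D^2y-\ii\Omega^{-1}Dy$. By \eqref{eq:agg},
\begin{equation}\label{eq:modes}
\begin{aligned}
dS&=n\bar x\,dt-n\bs\,dW_0,\\
d\zeta_0&=\ii\Omega\zeta_0\,dt-dS,\\
d\zeta_1&=\big(\ii\Omega\zeta_1-\ii n\Omega^{-1}(g+\bar v)\big)dt+n\bs\,dW_0 .
\end{aligned}
\end{equation}
For real processes, write $F\approx F'$ if $\av{F-F'}$ and $\av{F'-F}$ both tend to $0$. We write $\partial_1,\partial_2$ for the derivatives along the real and imaginary axes.

\begin{lemma}\label{lem:avg}
Consider complex processes $dX=(\ii\omega X+\phi)\,dt+c\,d\hat W$, where $\hat W$ is a real Brownian motion, $\omega\to\infty$, and both the constant $c$ and $\av{|X|+|\phi|}$ stay bounded. Let $F$ be continuous, and let $F^\circ$ be its average over circles about the origin. Then $F(X)\approx F^\circ(X)$ if $F$ is bounded. The same holds if $F$ grows polynomially and $\av{|X|^m}$ stays bounded for each $m$.
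\end{lemma}

\begin{proof}
For $F\in C_c^\infty$, put $\Phi(X):=\frac1{2\pi}\int_0^{2\pi}tF(e^{\ii t}X)\,dt$. Then $\Phi\in C_c^\infty$, and its angular derivative is $F-F^\circ$. It\^o's formula for $\Phi(X)$ gives $\av{\pm(F-F^\circ)(X)}=O(1/\omega)$. For general $F$, approximate uniformly on a large disc, and use the moment bounds outside it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:up}]
Here $S,\zeta_0,\zeta_1,\bar x,g$ refer to the free market, and norms are taken at large times. By Lemma~\ref{lem:basic}(b), the processes $\bar x$, $g$ and $S$ are $O(\bs)$ in every $L^m$. Note that $R=R_1+\zeta_0$. System \eqref{eq:design2} has a unique solution, since $\nabla f$ is Lipschitz. From \eqref{eq:scales},
\[
\gamma/\Omega\asymp h/\eta\asymp\Lambda^{-1/6},\qquad\Omega\tau\asymp\Lambda^{1/3}.
\]
In particular, $\gamma\gtrsim N^{7/24}\to\infty$ and $c':=|b|\sqrt N\to1$.

\emph{Step 1: the damped oscillation.}
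Let $X(t):=(R_1+\zeta_1)(T_0t)/L$. It differs from $R(T_0t)/L$ by $O(\bs/(\Omega L))=o(1)$ in every $L^m$. By \eqref{eq:T0} and \eqref{eq:modes},
\[
dX=\Big(\ii\omega X-4c'\,\partial_bf(X)\frac{b}{|b|}+\phi_1\Big)dt+2n\,d\hat W,
\]
where $\|\phi_1\|_m=o(1)$. The function $\nabla f(X)-X$ is bounded. So $X$ is a linear oscillator, with frequency $\omega$ and damping $4c'$ in one direction, driven by $\hat W$ and by a term bounded in $L^m$. For large $\omega$, its transition matrix is $O(e^{-t})$ uniformly. Hence all moments of $X$ stay bounded. This gives $\|R\|_m\lesssim\eta$ and $\|w\|_m\lesssim\sqrt\eta$.

Let $F$ be a continuous radial function of polynomial growth, with mean zero for the weight $e^{-2f}$. Define a radial $\Phi$ by
\[
\Phi'(r)=r^{-1}e^{2f(r)}\int_0^rF(r')e^{-2f(r')}r'\,dr' .
\]
Then $\Phi$ is $C^2$ on the plane, and $\nabla^2\Phi-2\nabla f\cdot\nabla\Phi=F$. The integral equals minus its tail, so $\Phi$ and its first two derivatives grow polynomially. It\^o's formula and Lemma~\ref{lem:avg} give
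\[
0\approx2\partial_1^2\Phi-4\,\partial_bf\,\partial_b\Phi\approx\nabla^2\Phi-2\nabla f\cdot\nabla\Phi=F(X).
\]
Thus $|X|$ and $|\nabla f(X)|^2$ are each $\approx$ their means for the normalized weight $e^{-2f}$. These two means add up to $E_f$. Lemma~\ref{lem:avg} also gives $\re X\approx0$ and $2(\partial_bf)^2\approx|\nabla f|^2$. Since $\kappa L=N\eta$, we obtain
\begin{equation}\label{eq:main}
\kappa\av{|R|-\re R}+\tfrac N2\av{w^2}=(E_f+o(1))N\eta .
\end{equation}

\emph{Step 2: safety.}
Partial fractions give $Z_1=\re R_1+Z_s$, where
\[
Z_s=\frac{N}{\gamma^2+\Omega^2}\Big[(D+\gamma)^{-2}+\frac{2\gamma}{\gamma^2+\Omega^2}(D+\gamma)^{-1}\Big]w .
\]
Hence $\|Z_s\|_m\lesssim\sqrt\eta/\gamma^2$ and $\|DZ_s\|_m\lesssim\sqrt\eta/\gamma$. Moreover,
\[
Y_+=S+Z_s+|R|,\quad d(e^{-\ii\Omega t}R)=e^{-\ii\Omega t}(bw\,dt-dS).
\]
Over a time $\ell\le\tau\le1$, the increment of $Y_+$ therefore has $L^m$ norm
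\[
\lesssim\bs\sqrt\ell+\ell\sqrt\eta/\gamma\le2\bs\sqrt\ell ,
\]
by the choice of $\gamma$. This is \eqref{eq:holder}. By \eqref{eq:band}, for all $t\ge1$,
\begin{equation}\label{eq:margin}
0\le-(Y+Z^\infty)\le|R|-\re R+2h .
\end{equation}
Note that $\kappa h=o(N\eta)$.

\emph{Step 3: effort.}
By \eqref{eq:ab}, $N\alpha=[(D^2+1)(D^2+\Omega^2)-1]Z$. The contributions of $Z_1$ to the broadcast signals are thus
\[
\alpha_1=\frac{D^2+1}{(D+\gamma)^2}w-\frac{Z_1}{N},\qquad\beta_1=\frac{D}{(D+\gamma)^2}w .
\]
For $\gamma\ge1$, the two filters have $L^2$ gains at most $1$ and $1/(2\gamma)$. Since $Z_1=\re R-Y+S+Z_s$ and $\|Y\|_2\lesssim N\bs$, we have $\|Z_1\|_2/N=o(\sqrt\eta)$.

The remaining part $Z_2:=-\tilde Y_+-h$ satisfies $\|Z_2\|_2\le\|Y_+\|_2+2h=o(\sqrt\eta)$, and $\|D^lZ_2\|_2\lesssim h\tau^{-l}$ for $l\ge1$. Because $N\tau^2\ge1$, its derivatives contribute $O(h\tau^{-2})=O(h/\sqrt\eta)=o(\sqrt\eta)$ to $\alpha$ and $\beta$. Altogether,
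\[
\av{\|v\|^2}\le N\av{w^2}+o(N\eta).
\]
Combine this with \eqref{eq:id}, \eqref{eq:main} and \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:down}]
Take any safe control. We may assume that $\Ex(u)\le E_0N\eta$. All variables now refer to the controlled market. By \eqref{eq:id}, $\av{|y|}\lesssim\eta$ and $\av{\|v\|^2}\lesssim N\eta$.

\emph{Step 1: averages are small.}
The triple $(x_i,\rho_i,\epsilon_i)$ is a linear system driven by $y$, $v_i$ and $\sigma\,dW_i$. Its characteristic polynomial is $s^3+q_is^2+2s+q_i$. It is therefore exponentially stable, uniformly for $q_i\in[q_-,q_+]$. Let $\Gamma$ be an average over the agents of linear combinations of $x_i,\rho_i,\epsilon_i,v_i$ with bounded coefficients. The responses to the $W_i$ are independent, so
\begin{equation}\label{eq:Gamma}
\av{|\Gamma|}\lesssim\av{|y|}+\sqrt{\av{\|v\|^2}/N}+\bs\lesssim\sqrt\eta .
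\end{equation}

\emph{Step 2: the margin covers the amplitude.}
Let $T:=2\pi/\Omega$. By \eqref{eq:agg} and \eqref{eq:modes}, for $0\le t'\le3T$,
\[
\big|y(t+t')-S(t)-n\bar x(t)t'-\re(e^{\ii\Omega t'}\zeta_1(t))\big|\le J(t),
\]
where $J(t)$ is the maximum of the left side. Doob's inequality gives
\[
\E J(t)\lesssim\Omega^{-1}\int_t^{t+3T}\E|g+\bar v|+\bs\,\Omega^{-1/2}.
\]
By \eqref{eq:Gamma} and \eqref{eq:scales}, $\av{J}\lesssim\sqrt\eta/N+\bs N^{-1/4}=o(\eta)$.

The sinusoid attains the value $|\zeta_1(t)|$ at a point of $[0,T]$ and at a point of $[2T,3T]$. Since $y\le0$, the affine function $S(t)+n\bar x(t)t'$ is at most $J(t)-|\zeta_1(t)|$ at both points, and hence on $[T,2T]$. The sinusoid has mean zero on that interval, so
\[
|\zeta_1(t)|\le\frac1T\int_{t+T}^{t+2T}|y|+2J(t).
\]
Put $\zeta_2:=\zeta_1-ng/\Omega^2$. By \eqref{eq:Gamma}, $\av{|\zeta_2-\zeta_1|}=o(\eta)$. Define $X(t):=\zeta_2(T_0t)/L$ and $\hat v(t):=\bar v(T_0t)/\sqrt\eta$. Since $\|v\|^2\ge N\bar v^2$, identity \eqref{eq:id} gives
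\begin{equation}\label{eq:red}
\frac{\Ex(u)}{N\eta}\ge\av{|X|+\tfrac12\hat v^2}-o(1).
\end{equation}

\emph{Step 3: the planar problem.}
We have $dg=\Gamma\,dt-\bs\,dW_0$, with $\Gamma$ as in Step~1. By \eqref{eq:modes},
\[
d\zeta_2=\big(\ii\Omega\zeta_2-\ii n\Omega^{-1}\bar v\big)dt+n\bs\,dW_0-n\Omega^{-2}dg .
\]
Rescaling with \eqref{eq:T0} and using \eqref{eq:Gamma}, we get
\[
dX=(\ii\omega X-2\ii\hat v+\phi_2)\,dt+c\,d\hat W,
\]
where $\av{|\phi_2|}=o(1)$ and $c\to2$. By \eqref{eq:red}, Lemma~\ref{lem:avg} applies to bounded functions of $X$.

The lowest eigenfunction $\psi$ of $-\nabla^2+|X|$ is positive, radial and exponentially decaying \cite{rs}. Its radial equation shows that it is $C^2$, with bounded first and second derivatives. For $\varepsilon>0$, the function $\Phi:=-\log(\psi+\varepsilon)$ is radial and bounded, with bounded first and second derivatives. It\^o's formula gives $2\partial_1^2\Phi-2\hat v\,\partial_2\Phi\approx0$. Hence
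\begin{align*}
|X|+\tfrac12\hat v^2&\approx|X|+\tfrac12\hat v^2-2\hat v\,\partial_2\Phi+2\partial_1^2\Phi\\
&\ge|X|-2(\partial_2\Phi)^2+2\partial_1^2\Phi\\
&\approx|X|-|\nabla\Phi|^2+\nabla^2\Phi=\frac{E_0\psi+\varepsilon|X|}{\psi+\varepsilon},
\end{align*}
where the last line uses Lemma~\ref{lem:avg}. The final quotient is at least $E_0$ for $|X|\ge E_0$. On the disc $|X|\le E_0$, it tends to $E_0$ uniformly as $\varepsilon\to0$. Insert this in \eqref{eq:red}, let $\Lambda\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\end{document}
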